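\documentclass[twoside]{article}
\usepackage{amsfonts,amsmath,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\Fr}{Fr}

\begin{document}

\title{The domain of attraction of an asymptotically stable fixed point of an analytic map
as a natural domain of analyticity, without spectral assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kaslik, Balint, Grigis and Balint identified the domain of attraction of the fixed point $0$ of an
analytic map $f$ with the natural domain of analyticity of the solution of
$V(f(x))-V(x)=-\|x\|^{2}$, provided that the linearization has spectral radius below one. We show
that every asymptotically stable fixed point admits such a characterization, once $\|x\|^{2}$ is
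replaced by a suitable function $w$. This function depends on $f$, is analytic on $\R^{n}$, and is
arbitrarily close to $\|x\|^{2}$ in $C^{1,\alpha}$, for any given $\alpha<1$. The value $\alpha=1$ is
attainable only when the spectral radius is below one, and $w$ can be made positive definite exactly
when $f$ has a local analytic strict Lyapunov function. We also give versions for asymptotically
stable compact sets and for forward complete analytic flows.
\end{abstract}

\section{Introduction}

Let $\Omega\subset\R^{n}$ be a domain and $f:\Omega\to\Omega$ a real analytic map. We study the
discrete dynamical system
\begin{equation}\label{sys}
x_{k+1}=f(x_{k}),\qquad k=0,1,2,\dots
\end{equation}

A nonempty compact set $K\subset\Omega$ with $f(K)\subset K$ is \emph{stable} if each
neighborhood of $K$ contains all the orbits that start in some smaller neighborhood. Its
\emph{domain of attraction} is
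\begin{equation}
DA(K)=\{x\in\Omega:\ \dist(f^{k}(x),K)\to0\}.
\end{equation}
A stable set is \emph{asymptotically stable} if $DA(K)$ is a neighborhood of $K$. In that case
$DA(K)$ is open, $f^{-1}(DA(K))=DA(K)$, and the convergence is uniform on compact subsets of
$DA(K)$. Our main concern is a fixed point, which we place at the origin. We write $DA(0)$ for its
domain of attraction, $r(\partial_{0}f)$ for the spectral radius of the linearization, $\Fr$ for the
boundary, and $\|\cdot\|$ for the Euclidean norm.

Following Zubov's method \cite{Zubov}, one tries to recover $DA(0)$ from the functional equation
\begin{equation}\label{E}
\left\{\begin{array}{l}
V(f(x))-V(x)=-w(x)\\
V(0)=0
\end{array}\right.
\end{equation}
in which the \emph{weight} $w$ is known on the whole space. We call an analytic weight
$w:\R^{n}\to\R$ \emph{admissible} if (\ref{E}) has a solution which is analytic on $DA(0)$, is
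positive on $DA(0)\setminus\{0\}$, and tends to $+\infty$ at every point of $\Omega\cap\Fr DA(0)$.
Such a solution cannot be continued to any of these points, and in this sense $DA(0)$ is its
\emph{natural domain of analyticity}. The points of $\Fr\Omega$ have to be left out, as the map
$x/2$ on $\Omega=(-1,1)$ shows.

Kaslik, Balint, Grigis and Balint \cite{KBGB} showed that $\|x\|^{2}$ is admissible when
$r(\partial_{0}f)<1$. Approximation methods under the same hypothesis are developed in
\cite{BKBG,Giesl}. Without that hypothesis, the general results known to us concern continuous or
smooth functions. They include the smooth converse theorem of \cite{JW}, the construction of Lyapunov
functions with prescribed orbital derivative for flows \cite{GHS}, and the characterization in
\cite{SFL}, which allows continuous maps and disturbances but requires some power of the distance to
the attractor to be summable along orbits.

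Analyticity meets real obstacles when $r(\partial_{0}f)=1$. At a parabolic point in one variable,
(\ref{E}) has sectorial solutions which need not fit together \cite{Resman}. There are also
asymptotically stable polynomial vector fields with no analytic Lyapunov function, even locally
\cite{BR,AE,LF,Gasanov}. One may approximate a smooth solution of (\ref{E}) by an analytic function
$V$ on $DA(0)$. But the new weight $V-V\circ f$ is then known to be analytic only on $DA(0)$, the very
set that was to be determined.

In this paper we remove the spectral hypothesis. Theorem \ref{t1} gives, for every asymptotically
stable fixed point, admissible weights arbitrarily close to $\|x\|^{2}$. They are built from the values
of $f$ near the origin only. The weight depends on $f$, and it may fail to be positive in a small
ball, where $V$ then need not decrease along orbits. Theorem \ref{t2} says exactly when the weight
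can be $\|x\|^{2}$ itself and when it can be positive definite. Theorem \ref{t3} treats asymptotically
stable compact sets $K$. It also provides a strict Lyapunov function in all cases, at the price of
analyticity of $V$ on $K$ and of $w$ on $f^{-1}(K)$.

The analytic tools are classical: Gaussian smoothing as in \cite{Whitney}, and the solution of a
Cousin problem by H\"ormander's estimates \cite{Hormander} on a pseudoconvex neighborhood of
$\R^{n}$ of the kind used by Grauert \cite{Grauert}. The point of the proof is that the Cousin
splitting, composed with a high iterate of $f$, is a contraction even when $f$ is not.

\section{The results}

Throughout, $f:\Omega\to\Omega$ is analytic, and
\[
q(x)=\|x\|^{2},\qquad \Delta u=u-u\circ f .
\]
Thus the first line of (\ref{E}) reads $\Delta V=w$. The norms $\|\cdot\|_{C^{k}}$ and
$\|\cdot\|_{C^{1,\alpha}}$ are the usual uniform and H\"older norms on the whole of $\R^{n}$.

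\begin{thm}\label{t1}
Let $0$ be an asymptotically stable fixed point of $f$, and let $\varepsilon>0$ and $0<\alpha<1$.
There is an analytic function $w:\R^{n}\to\R$ with
\begin{equation}\label{close}
\|w-q\|_{C^{1,\alpha}}<\varepsilon,\qquad w(x)>0\ \text{ for }\|x\|\geq\varepsilon,
\end{equation}
such that (\ref{E}) has exactly one solution on $DA(0)$ which is continuous at $0$, namely
\[
V(x)=\sum_{k=0}^{\infty}w(f^{k}(x)).
\]
This solution is analytic on $DA(0)$, is positive on $DA(0)\setminus\{0\}$, and tends to $+\infty$ at
every point of $\Omega\cap\Fr DA(0)$.
\end{thm}

We need three lemmas, which we state for compact sets with a view to Theorem \ref{t3}. The first
passes from local to global solutions. Its uniqueness and blow-up arguments are adapted from
\cite{KBGB}.

\begin{lem}\label{l1}
Let $K$ be asymptotically stable and $w\in C^{\infty}(\Omega)$. Let $u$ be a $C^{\infty}$ function with
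$\Delta u=w$ near $K$. There is a unique function $V$ on $DA(K)$ with $\Delta V=w$ and $V=u$ near
$K$. It is $C^{\infty}$, and it is analytic if $u$ and $w$ are. Moreover:
\begin{enumerate}
\item[(i)] If $u=0$ on $K$, then $V=\sum_{k\geq0}w\circ f^{k}$, and $V$ is the only solution of
$\Delta V=w$ on $DA(K)$ which tends to $0$ as $\dist(x,K)\to0$.
\item[(ii)] If $w\geq c>0$ outside a compact subset of $DA(K)$, then $V$ tends to $+\infty$ at every
point of $\Omega\cap\Fr DA(K)$.
\end{enumerate}
\end{lem}

\begin{proof}
On a compact subset of $DA(K)$ the iterates $f^{k}$ eventually take all their values in the
neighborhood where $\Delta u=w$. Hence
\begin{equation}\label{ext}
V=\sum_{k=0}^{N-1}w\circ f^{k}+u\circ f^{N}
\end{equation}
does not depend on $N$ there, for large $N$. This defines a solution with the stated regularity, and
$V=u$ near $K$ by stability. Any solution $V'$ satisfies
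$V'=\sum_{k<N}w\circ f^{k}+V'\circ f^{N}$ for all $N$. This gives uniqueness and (i).

For (ii), take a compact neighborhood $C\subset DA(K)$ of $K$ outside which $w\geq c$. Let
$\tau(x)$ be the first $k\geq0$ with $f^{k}(x)\in C$. Then
\begin{equation}\label{low}
V(x)\geq c\,\tau(x)+\min_{C}V\qquad(x\in DA(K)).
\end{equation}
The orbit of a point $x^{*}\in\Omega\cap\Fr DA(K)$ never meets $C$. By continuity of the iterates,
$\tau(x)\to\infty$ as $x\to x^{*}$.
\end{proof}

We write $z=x+iy\in\C^{n}$ and, for $E\subset\R^{n}$,
\[
E_{\delta}=\{x+iy:\ x\in E,\ \|y\|<\delta\}.
\]
We shall use the following result \cite[Theorem 4.4.2]{Hormander}. If $X\subset\C^{n}$ is open and
pseudoconvex, $\varphi$ is plurisubharmonic on $X$, and $\beta$ is a $\bar\partial$-closed
$(0,1)$-form with $\int_{X}|\beta|^{2}e^{-\varphi}<\infty$, then $\bar\partial s=\beta$ has a solution
$s\in L^{2}_{loc}(X)$ with
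\begin{equation}\label{horm}
\int_{X}|s|^{2}e^{-\varphi}(1+\|z\|^{2})^{-2}\leq\int_{X}|\beta|^{2}e^{-\varphi}.
\end{equation}
In the next lemma it is essential that $D$ does not depend on $\delta$.

\begin{lem}\label{l2}
Let $U\subset\R^{n}$ be a bounded open neighborhood of a compact set $K$, let $a\in K$, and let
$p\geq1$ be an integer. There is an open neighborhood $D$ of $K$ in $\C^{n}$, with
$D\cap\R^{n}\subset U$, which has the following property. For each $\delta>0$ there is a constant
$M$ such that every bounded holomorphic function $g$ on $U_{\delta}$ can be written as
\[
g=s+t\quad\text{on }D\cap\R^{n},
\]
where $s$ is holomorphic on $D$, $t$ is holomorphic on $\R^{n}_{\delta/2}$, and, with
$\|g\|_{\infty}=\sup_{U_{\delta}}|g|$,
\[
|s|\leq\tfrac12\|g\|_{\infty},\qquad |t|\leq M\|g\|_{\infty},\qquad s(z)=O(\|z-a\|^{p}).
\]
\end{lem}

\begin{proof}
Choose $\chi\in C_{c}^{\infty}(U)$ equal to $1$ on an open neighborhood $U'$ of $K$. Choose
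$h\in C_{c}^{\infty}(U')$ with $h\geq0$ and $h=1$ on $K$. Fix $c>0$ so small that
\[
\psi(z)=\|y\|^{2}-3c\,h(x)
\]
is plurisubharmonic. This is possible because its Levi matrix is
$\frac14(2I-3c\,\mathrm{Hess}\,h)$. Put
\[
D=\{\psi<-2c\},\qquad D'=\{\psi<-c\}.
\]
These sets are bounded, $K\subset D$, $\overline{D}\subset D'$, and the points of $D'$ have their
real parts in $U'$.

Given $\delta$, let $X=\{\psi<\delta^{2}\}$. It is pseudoconvex, since
$\|z\|^{2}-\log(\delta^{2}-\psi)$ is a plurisubharmonic exhaustion. It contains $D'$ and the tube
$\R^{n}_{\delta}$, and it coincides with this tube over $\R^{n}\setminus U'$. Regard $\chi$ as a
function of $\re z$. The support of $\nabla\chi$ is a compact subset of $U\setminus U'$. Hence
$\beta=g\,\bar\partial\chi$, extended by zero, is a smooth $\bar\partial$-closed form on $X$. Its
support is bounded, stays away from $a$, and lies in $\{\psi\geq0\}$.

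For $\lambda>0$ we solve $\bar\partial s=\beta$ with the plurisubharmonic function
\[
\varphi=2\lambda\psi+2(n+p)\log\|z-a\|-\re(z_{1}^{2}+\dots+z_{n}^{2}).
\]
The right side of (\ref{horm}) is at most a constant times $\|g\|_{\infty}^{2}$, uniformly in
$\lambda$. Since $y$ is bounded on $X$, the function
\[
\|z-a\|^{-2(n+p)}(1+\|z\|^{2})^{-2}e^{\|x\|^{2}-\|y\|^{2}}
\]
has a positive lower bound on $X$. Therefore
\begin{equation}\label{L2}
\int_{X}|s|^{2}e^{-2\lambda\psi}\leq M_{1}\|g\|_{\infty}^{2},
\end{equation}
with $M_{1}$ independent of $\lambda$ and $g$.

On $D'$ we have $\beta=0$, so $s$ is holomorphic there. By (\ref{horm}),
$|s|^{2}\|z-a\|^{-2(n+p)}$ is integrable near $a$, which forces $s=O(\|z-a\|^{p})$. By (\ref{L2})
and the mean value inequality, $|s|\leq M_{2}e^{-\lambda c}\|g\|_{\infty}$ on $D$, with $M_{2}$
independent of $\lambda$ and $g$. We now fix $\lambda$ so that $M_{2}e^{-\lambda c}\leq\frac12$.

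The function $t=\chi g-s$, where $\chi g$ is extended by zero, is holomorphic on $\R^{n}_{\delta}$.
As $\psi<\delta^{2}$, (\ref{L2}) bounds its $L^{2}$ norm on this tube by a constant times
$\|g\|_{\infty}$. The mean value inequality gives the required bound on $\R^{n}_{\delta/2}$. Finally,
$g=s+t$ on $D\cap\R^{n}$ because $\chi=1$ there.
\end{proof}

\begin{lem}\label{l3}
Let $K$ be asymptotically stable, and let $\phi\in C_{c}^{\infty}(\R^{n})$ be real valued and analytic
near $K$. There are analytic functions $v_{j}:\R^{n}\to\R$ and real functions
$u_{j}\in C^{\infty}(DA(K))$, analytic near $K$, such that
\begin{equation}\label{cob}
\Delta u_{j}=\phi-v_{j}\quad\text{on }DA(K).
\end{equation}
For every $k$ we have $\|v_{j}-\phi\|_{C^{k}}\to0$, and $u_{j}\to0$ in $C^{k}$ on compact subsets of
$DA(K)$. If $K=\{0\}$ and $p\geq1$ is given, we may also require $u_{j}(x)=O(\|x\|^{p})$.
\end{lem}

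\begin{proof}
Take a bounded open neighborhood $U$ of $K$ such that $\overline{U}\subset DA(K)$ and $\phi$ is
analytic near $\overline{U}$. Choose $\sigma>0$ so that $\phi$ extends holomorphically to a
neighborhood of $\{x+iy:\dist(x,U)\leq2\sigma,\ \|y\|\leq\sigma\}$. Let $D$ be given by Lemma
\ref{l2}, for some $a\in K$ and for the prescribed $p$ (or $p=1$), and put $D^{0}=D\cap\R^{n}$.

By uniform attraction there is $m\geq1$ with $f^{m}(\overline{U})\subset D^{0}$. We can then choose
$\delta\leq\sigma/2$ so small that $f^{m}$ extends to a holomorphic map
\[
F:U_{\delta}\to D.
\]

\emph{Step 1: the iteration.} Let $g$ be bounded and holomorphic on $U_{\delta}$. Starting from
$g_{0}=g$, split $g_{l}=s_{l}+t_{l}$ by Lemma \ref{l2} and set $g_{l+1}=s_{l}\circ F$. Then
$\|g_{l}\|_{\infty}\leq2^{-l}\|g\|_{\infty}$. The sums $S=\sum s_{l}$ and $T=\sum t_{l}$ are therefore
holomorphic on $D$ and on $\R^{n}_{\delta/2}$ respectively, and
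\begin{equation}\label{ST}
|S|\leq\|g\|_{\infty},\qquad|T|\leq2M\|g\|_{\infty},\qquad S(z)=O(\|z-a\|^{p}).
\end{equation}
Adding the splittings gives $S+T=g+S\circ f^{m}$ on $D^{0}$.

The set $G=\bigcap_{l=0}^{m-1}f^{-l}(D^{0})$ is an open neighborhood of $K$. It satisfies
$f(G)\subset G$, because $f^{m}(D^{0})\subset D^{0}$. The function
$u=\re\sum_{l=0}^{m-1}S\circ f^{l}$ is analytic on $G$, and
\begin{equation}\label{step1}
\Delta u=\re(S-S\circ f^{m})=\re(g-T)\quad\text{on }G.
\end{equation}

\emph{Step 2: the choice of $g$.} With $q(z)=z_{1}^{2}+\dots+z_{n}^{2}$, let
\[
\phi_{j}(z)=(j/\pi)^{n/2}\int_{\R^{n}}e^{-jq(z-\xi)}\phi(\xi)\,d\xi .
\]
These functions are entire and real on $\R^{n}$, and $\|\phi_{j}-\phi\|_{C^{k}}\to0$ for all $k$. We
claim that $\phi_{j}\to\phi$ uniformly on $U_{\delta}$.

Let $\theta$ be smooth, supported in the ball $B(0,2\sigma)$ and equal to $1$ on $B(0,\sigma)$, with
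$0\leq\theta\leq1$. For $z=x+iy\in U_{\delta}$, Stokes' theorem allows us to move the integration to
the contour $\zeta=\xi+i\theta(\xi-x)y$. On the part $\|\xi-x\|<\sigma$ the integrand becomes
$e^{-j\|x-\xi\|^{2}}\phi(\xi+iy)$, so this part contributes $\phi(z)+o(1)$, uniformly in $z$. On the
rest of the contour $\phi$ and the Jacobian are uniformly bounded, and
\[
\re q(z-\zeta)\geq\|x-\xi\|^{2}-\sigma^{2}/4\geq\tfrac34\|x-\xi\|^{2}.
\]
So that part tends to $0$ uniformly, and the claim follows.

\emph{Step 3: conclusion.} Apply Step 1 to $g=\phi-\phi_{j}$, and call the resulting functions
$u_{j}$ and $T_{j}$. Set $v_{j}=\phi_{j}+\re T_{j}$ on $\R^{n}$. Then (\ref{step1}) is (\ref{cob}) on
$G$. By (\ref{ST}) and Cauchy's estimates, $\|v_{j}-\phi\|_{C^{k}}\to0$, and $u_{j}\to0$ in $C^{k}$ on
compact subsets of $G$. If $K=\{0\}$, (\ref{ST}) also gives $u_{j}=O(\|x\|^{p})$.

We extend $u_{j}$ to $DA(K)$ by formula (\ref{ext}), with $w=\phi-v_{j}$. That formula is valid on
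$f^{-N}(G)$, a set which does not depend on $j$. Hence the convergence holds on every compact
subset of $DA(K)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
Let $L$ be analytic near $0$, with $L(0)=0$. The present proof uses $L=q$, and another choice will
be made in Theorem \ref{t2}.

Fix $\chi_{0}\in C_{c}^{\infty}(B(0,2))$ with $0\leq\chi_{0}\leq1$ and $\chi_{0}=1$ on $B(0,1)$. Put
$\chi(x)=\chi_{0}(x/\rho)$ and $C=\overline{B(0,2\rho)}$. By scaling,
$\|\chi q\|_{C^{1,\alpha}}=O(\rho^{1-\alpha})$. Choose $\rho<\varepsilon/2$ so small that this norm is
below $\varepsilon/3$, that $C\subset DA(0)$, and that $\Delta L$ is analytic near $C$. Set
\[
\phi=\chi\,(q-\eta\Delta L),\qquad w_{*}=q-\phi=(1-\chi)q+\eta\chi\Delta L,
\]
where $\eta>0$ is small enough to have $\|\phi\|_{C^{1,\alpha}}<2\varepsilon/3$.

Near $0$ we have $w_{*}=\Delta(\eta L)$. By Lemma \ref{l1}, $\eta L$ extends to a smooth solution
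$V_{*}$ of $\Delta V_{*}=w_{*}$ on $DA(0)$. Take $u_{j},v_{j}$ from Lemma \ref{l3}, with some
$p\geq2$, and define
\[
w_{j}=q-v_{j},\qquad V_{j}=V_{*}+u_{j}.
\]
Then $w_{j}$ is analytic on $\R^{n}$, $\Delta V_{j}=w_{j}$ and $V_{j}(0)=0$. Near the origin
$V_{j}=\eta L+u_{j}$ is analytic. For large $j$ we have $\|w_{j}-q\|_{C^{1,\alpha}}<\varepsilon$, and
$w_{j}\geq2\rho^{2}$ outside $C$, where $\phi=0$. Lemma \ref{l1} now gives every assertion of the
theorem except the positivity of $V_{j}$.

To obtain positivity, let $L=q$. Then $V_{*}=P+\eta Q$, where
\[
P=\sum_{k\geq0}\big((1-\chi)q\big)\circ f^{k},\qquad Q=\sum_{k\geq0}(\chi\Delta q)\circ f^{k}.
\]
By Lemma \ref{l1} these functions are smooth on $DA(0)$, with $P=0$ and $Q=q$ near $0$. Clearly
$P\geq0$. If $P(x)=0$, then $\chi=1$ along the whole orbit of $x$, so the second series telescopes and
$Q(x)=q(x)$. Thus $P>0$ on the compact set $\{x\in C\setminus\{0\}:Q(x)\leq0\}$.

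If $\eta$ was chosen small enough, it follows that $V_{*}>0$ on $C\setminus\{0\}$. Since
$V_{*}=\eta q$ near $0$, we get $V_{*}\geq c\,q$ on $C$ for some $c>0$. On the other hand,
$u_{j}=O(\|x\|^{2})$ and $u_{j}\to0$ in $C^{2}$ on $C$. Taylor's formula gives $|u_{j}|\leq cq/2$ on
$C$ for large $j$. Hence $V_{j}>0$ on $C\setminus\{0\}$, and (\ref{low}) shows that $V_{j}>0$ on
$DA(0)\setminus C$ as well.
\end{proof}

If we take $U\subset C$ in Lemma \ref{l3}, all the choices above involve only orbits that start in
$C$. By stability, $w$ can therefore be constructed from the restriction of $f$ to any prescribed
neighborhood of $0$. No knowledge of the boundary of $DA(0)$ is used.

The next theorem determines how much more can be asked of the weight.

\begin{thm}\label{t2}
Let $0$ be an asymptotically stable fixed point of $f$.
\begin{enumerate}
\item[(a)] An admissible weight positive on $\R^{n}\setminus\{0\}$ exists if and only if there is a
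function $L$, analytic near $0$, with $L(f(x))<L(x)$ for all small $x\neq0$. In that case the weight
can also be made to satisfy (\ref{close}), for any $\varepsilon>0$ and $0<\alpha<1$.
\item[(b)] The following are equivalent: $r(\partial_{0}f)<1$; the weight $q$ is admissible; some
admissible weight has a positive definite Hessian at $0$. Hence Theorem \ref{t1} holds for $\alpha=1$
and all $\varepsilon>0$ if and only if $r(\partial_{0}f)<1$.
\item[(c)] Let $W$ be analytic on $\R^{n}$ and let $k\geq0$ be an integer. There are analytic weights
$w$, with $\|w-W\|_{C^{k}}$ arbitrarily small, for which (\ref{E}) has an analytic solution on $DA(0)$,
if and only if $W=\Delta P+O(\|x\|^{k+1})$ at $0$ for some polynomial $P$.
\end{enumerate}
\end{thm}

\begin{proof}
(a) For necessity take $L=V$. Conversely, normalize $L$ by $L(0)=0$. The analytic function
$\Delta L\geq0$ has an isolated zero at the origin. By the \L ojasiewicz inequality \cite{Loj},
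$\Delta L\geq c\|x\|^{p}$ near $0$, for some $c>0$ and some integer $p\geq2$.

Carry out the construction in the proof of Theorem \ref{t1} with this $L$ and this $p$, and with
$\rho$ so small that the inequality holds on $C$. Then $w_{*}\geq c'\|x\|^{p}$ on $C$ for some
$c'>0$. The difference $w_{j}-w_{*}=\phi-v_{j}=\Delta u_{j}$ is $O(\|x\|^{p})$ and tends to $0$ in
$C^{p}$. By Taylor's formula, $|w_{j}-w_{*}|\leq\frac12c'\|x\|^{p}$ on $C$ for large $j$. So $w_{j}>0$
on $\R^{n}\setminus\{0\}$, and $V_{j}=\sum w_{j}\circ f^{k}$ is positive on $DA(0)\setminus\{0\}$.

(b) That $r(\partial_{0}f)<1$ makes $q$ admissible is the theorem of \cite{KBGB}. Indeed, $f$ then
contracts a small complex ball in a suitable norm, $\sum q\circ f^{k}$ converges uniformly on that
ball, and Lemma \ref{l1} applies. The second condition trivially implies the third.

Let $w$ be admissible, with a positive definite Hessian at $0$, and let $A=\partial_{0}f$. The
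solution $V$ has a minimum at $0$, so its gradient vanishes there and its Hessian $H$ is positive
semidefinite. The Hessian of $w=\Delta V$ at $0$ is $H-A^{T}HA$. If $A\xi=\mu\xi$ with
$0\neq\xi\in\C^{n}$, then $(1-|\mu|^{2})\,\xi^{*}H\xi>0$, whence $|\mu|<1$. The last assertion
follows because a weight close to $q$ in $C^{1,1}$ has a positive definite Hessian.

(c) The $k$-jets at $0$ of the functions $\Delta V$ depend only on the $k$-jet of $V$. They form a
linear subspace of a finite dimensional space, hence a closed set. This proves necessity.

Conversely, we may assume $P(0)=0$. With $\chi$ as in the proof of Theorem \ref{t1}, the function
$\phi=\chi(W-\Delta P)$ satisfies $\|\phi\|_{C^{k}}=O(\rho)$. Lemma \ref{l3} gives analytic weights
$W-v_{j}$, which equal $\Delta(P+u_{j})$ near $0$. It remains to take $\rho$ small and $j$ large, and
to apply Lemma \ref{l1}.
\end{proof}

We now pass to compact sets, such as cycles, invariant curves or chaotic attractors.

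\begin{thm}\label{t3}
Let $K$ be an asymptotically stable compact set of $f$. In each of the following two senses there
are functions $w$ and $V$ such that $\Delta V=w$ on $DA(K)$ and $V$ tends to $+\infty$ at every
point of $\Omega\cap\Fr DA(K)$.
\begin{enumerate}
\item[(a)] $w$ is analytic on $\R^{n}$ and $V$ is analytic on $DA(K)$.
\item[(b)] $w\in C^{\infty}(\Omega)$ and $V=\sum_{k\geq0}w\circ f^{k}\in C^{\infty}(DA(K))$. Both
vanish on $K$ and are positive elsewhere, $w$ is analytic on $\Omega\setminus f^{-1}(K)$, and $V$ is
analytic on $DA(K)\setminus K$.
\end{enumerate}
\end{thm}

\begin{proof}
(a) Take $\chi\in C_{c}^{\infty}(DA(K))$ with $0\leq\chi\leq1$ and $\chi=1$ near $K$, and let $C$ be
its support. By Lemma \ref{l1}, $P=\sum_{k}(1-\chi)\circ f^{k}$ is smooth on $DA(K)$ and vanishes
near $K$. Apply Lemma \ref{l3} to $\phi=\chi$, and put $w_{j}=1-v_{j}$ and $V_{j}=P+u_{j}$. Then
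$\Delta V_{j}=w_{j}$, the function $V_{j}$ is analytic near $K$, and $w_{j}\geq\frac12$ outside $C$ for
large $j$. Lemma \ref{l1} gives (a).

(b) We first recall the standard construction of a smooth Lyapunov function. Choose nonnegative
functions $b_{1},b_{2},\ldots\in C_{c}^{\infty}(DA(K)\setminus K)$ with no common zero in
$DA(K)\setminus K$. Each $L_{l}=\sum_{k}b_{l}\circ f^{k}$ is smooth on $DA(K)$. If $c_{l}>0$ decrease
fast enough, $L=\sum c_{l}L_{l}$ converges in $C^{\infty}(DA(K))$. Then $L=0$ on $K$ and
$\Delta L>0$ on $DA(K)\setminus K$.

Let $\theta\in C_{c}^{\infty}(DA(K))$ be equal to $1$ on $C\cup f(C)$. Take $\eta>0$ small and $j$
large, so that $R=\theta\,(\eta L-u_{j})$ satisfies $|R|\leq\frac18$. Put $\tilde w=w_{j}+\Delta R$.
Then
\[
\tilde w=1-\chi+\eta\Delta L\ \text{ on }C,\qquad \tilde w\geq\tfrac14\ \text{ on }\Omega\setminus C.
\]
So $\tilde w$ vanishes on $K$ and has a positive lower bound outside each neighborhood of $K$.
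Also, $V_{j}+R=0$ on $K$.

It remains to make $R$ analytic off $K$. Write $d(x)=\dist(x,K)$. Since $f(K)\subset K$, there are
$t_{0}>0$ and $\Lambda\geq1$ such that $d(f(x))\leq\Lambda d(x)$ whenever $d(x)\leq t_{0}$. For
$t>0$ let
\[
\mu(t)=\inf\big(\{1\}\cup\{\tilde w(x):\ x\in\Omega,\ d(x)\geq\min(t_{0},t/\Lambda)\}\big),
\]
and let $\mu(0)=0$. This function is nondecreasing and positive for $t>0$. For all $x\in\Omega$, both
$\mu(d(x))$ and $\mu(d(f(x)))$ are at most $\tilde w(x)$. Choose a continuous function $e$ on
$\R^{n}\setminus K$ with $0<e\leq\min(d^{2},\mu(d)/4)$.

By Whitney's approximation theorem (\cite{Whitney}; \cite[Theorem 1.6.5]{Nar}), there is a function
$Z$ on $\R^{n}\setminus K$ such that $R+Z$ is analytic and $|\partial^{\gamma}Z(x)|<e(x)$ whenever
$|\gamma|\leq1/e(x)$. Each derivative of $Z$ is $O(d^{2})$ near $K$, so $Z$ extends by zero to a
$C^{\infty}$ function on $\R^{n}$. Moreover, $|\Delta Z|\leq\tilde w/2$. The functions
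\[
V=V_{j}+R+Z,\qquad w=w_{j}+\Delta(R+Z)=\tilde w+\Delta Z
\]
have the stated regularity, vanish on $K$, and satisfy $\Delta V=w\geq\tilde w/2$. Lemma \ref{l1}
gives the series for $V$, hence its positivity, and its behavior at the boundary.
\end{proof}

If positivity and closeness to $q$ are not required, even stability can be dropped. What remains is
the weakest possible hypothesis, since a domain of analyticity is open.

\begin{cor}
Suppose only that $f(0)=0$ and that $DA(0)$ is a neighborhood of $0$. Then $DA(0)$ is open, and
there is an analytic $w:\R^{n}\to\R$ for which (\ref{E}) has exactly one solution on $DA(0)$
continuous at $0$. This solution is analytic and tends to $+\infty$ at every point of
$\Omega\cap\Fr DA(0)$.
\end{cor}

\begin{proof}
Let $B$ be an open ball centered at $0$ with $\overline{B}\subset DA(0)$. Then
$DA(0)=\bigcup_{k\geq1}f^{-k}(B)$ is open. By compactness, there is $N$ such that each point of
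$\overline{B}$ visits $B$ at some time between $1$ and $N$. Hence the compact set
$K=\bigcup_{k=0}^{N}f^{k}(\overline{B})\subset DA(0)$ satisfies $f(K)\subset K$.

Every compact subset of $DA(0)$ is mapped into $K$ by some iterate of $f$. Together with the
continuity of the iterates, this shows that $K$ is asymptotically stable and that $DA(K)=DA(0)$.
Apply Theorem \ref{t3}(a) and subtract $V(0)$ from $V$. The difference of two solutions is constant
along orbits, and the orbits tend to $0$, which gives uniqueness.
\end{proof}

\begin{cor}
Let $Y$ be an analytic vector field on $\Omega$ whose flow $\Phi_{t}:\Omega\to\Omega$ exists for all
$t\geq0$, and let $0$ be an asymptotically stable equilibrium. For $\varepsilon>0$ and $0<\alpha<1$
there is an analytic $w:\R^{n}\to\R$ satisfying (\ref{close}) such that the equation
$\langle\nabla V,Y\rangle=-w$, $V(0)=0$, has an analytic solution on $DA(0)$ which is positive off $0$
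and tends to $+\infty$ at every point of $\Omega\cap\Fr DA(0)$.
\end{cor}

\begin{proof}
The map $\Phi_{1}$ has the same domain of attraction as the flow. Let $w$ and $V_{1}$ be given by
Theorem \ref{t1} for this map, and put $V=\int_{0}^{1}V_{1}\circ\Phi_{t}\,dt$. Then $V$ is analytic,
vanishes at $0$, is positive elsewhere, and satisfies
$\langle\nabla V,Y\rangle=V_{1}\circ\Phi_{1}-V_{1}=-w$. Each $\Phi_{t}$ maps $\Omega\cap\Fr DA(0)$
into itself, so Fatou's lemma gives the behavior at the boundary.
\end{proof}

\section{Examples}

In both examples $r(\partial_{0}f)=1$, so the theorem of \cite{KBGB} is not available. The first shows
that the weight in Theorem \ref{t1} cannot always be polynomial, rational or entire. The second shows
that it cannot always be positive definite.

\subsubsection*{Example 1}

Take $\Omega=\R$ and
\begin{equation}
x_{k+1}=x_{k}-x_{k}^{3}.
\end{equation}
We have $|f(x)|<|x|$ for $0<|x|<\sqrt2$, and $|f(x)|\geq|x|$ otherwise. So $0$ is asymptotically
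stable and $DA(0)=(-\sqrt2,\sqrt2)$. Theorem \ref{t2}(a), with $L=x^{2}$, gives admissible weights
which are positive off $0$.

However, \emph{no admissible weight extends meromorphically to $\C$}. In particular, no power
$x^{2m}$ is admissible. Suppose that $w$ is meromorphic on $\C$ with no real pole, and that $V$ is an
analytic solution of (\ref{E}) on $DA(0)$. We show that $V$ stays bounded at $\sqrt2$.

Let $\Pi$ be the upper half-plane. The critical values $\pm2/(3\sqrt3)$ of $f$ are real, so $f$ maps
each component of $f^{-1}(\Pi)$ biholomorphically onto $\Pi$. Since
$\mathrm{Im}\,f(x+iy)=y(1-3x^{2}+y^{2})$, one of these components is
\[
\Sigma=\{x+iy:\ y>0,\ 3x^{2}<1+y^{2}\}\subset\Pi .
\]
Let $g:\Pi\to\Sigma$ be the inverse branch. From $f(iy)=i(y+y^{3})$ we see that $g^{k}\to0$
monotonically on the positive imaginary axis. Vitali's theorem, applied to $1/(g^{k}+i)$, shows that
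$g^{k}\to0$ locally uniformly on $\Pi$.

The function $V$ is holomorphic near $0$, where $V-V\circ f=w$. Hence
\[
\tilde V=V\circ g^{N}-\sum_{k=1}^{N}w\circ g^{k}
\]
is locally independent of $N$ for large $N$. It defines a meromorphic function on $\Pi$ with
\begin{equation}\label{back}
\tilde V=\tilde V\circ g-w\circ g .
\end{equation}
It agrees with $V$ on an initial segment of the positive imaginary axis. By the identity theorem, it
agrees with the holomorphic extension of $V$ just above $[0,\sqrt2)$.

Now $g$ extends holomorphically across $\sqrt2$, which is not a critical value. The preimages of
$\sqrt2$ are $-\sqrt2$ and $e^{\pm i\pi/4}$, and only $e^{i\pi/4}$ lies in $\overline{\Sigma}$. Thus
$g(\sqrt2)=e^{i\pi/4}\in\Pi$, and (\ref{back}) continues $V$ meromorphically to a neighborhood of
$\sqrt2$.

The point $\sqrt2$ is fixed by $f^{2}$, with multiplier $25$. A pole of $V$ of order $m\geq1$ there
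would be a pole of $V-V\circ f^{2}=w+w\circ f$, since $1-25^{-m}\neq0$. This is impossible, so $V$ is
analytic at $\sqrt2$, and $w$ is not admissible.

\subsubsection*{Example 2}

Liu and Fitzsimmons \cite[Theorem II.2]{LF} proved that the origin is asymptotically stable for the
planar field
\[
Y_{0}(x,y)=(4x^{3}-x^{2}y-6xy^{2}-y^{3},\ x^{3}+4x^{2}y+xy^{2}-6y^{3}),
\]
and that no positive definite analytic function has a negative derivative along $Y_{0}$ on a
punctured neighborhood of the origin. Let $\Phi_{t}$ be the flow of the bounded analytic field
\[
Y=\frac{1-x^{2}-y^{2}}{(1+x^{2}+y^{2})^{3}}\,Y_{0},
\]
and let $f=\Phi_{1}$ on $\Omega=\R^{2}$. The origin is asymptotically stable and $\partial_{0}f=I$.
The unit circle consists of equilibria, so $DA(0)$ lies in the unit disc and has a nonempty boundary.
By Theorem \ref{t1}, admissible weights exist.

None of them is positive on a punctured neighborhood of $0$. Otherwise
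$\int_{0}^{1}V\circ\Phi_{t}\,dt$ would be analytic and positive definite, with derivative $-w<0$ along
$Y$ there, and hence with a negative derivative along $Y_{0}$. Theorem \ref{t3}(b), on the other hand,
gives a positive definite weight and a strict Lyapunov function on $DA(0)$ which tends to $+\infty$ at
the boundary. As $f$ is injective, both are analytic away from the origin. Their loss of analyticity is
thus confined to a single point, and for the Lyapunov function it cannot be avoided.

\end{document}
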